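# A SPECTRAL DICHOTOMY FOR BLOCK PRECONDITIONED SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.**

The eigenvalues of a nonsymmetric matrix need not say anything about GMRES convergence, yet for some block preconditioners they describe it well. We determine when they control all polynomials in the preconditioned matrix. The matrix is given by a fixed linear fractional formula in its blocks. These range over a uniformly open, connected class that is closed under direct sums and orthogonal changes of basis. We prove that exactly one of two cases occurs. In the first, the eigenvalues lie on a real algebraic curve and the resolvent is bounded by a fixed negative power of the distance to the spectrum. For data of bounded norm this gives a GMRES estimate that involves neither eigenvectors nor the dimension. In the second, the eigenvalues fill a disc, and every complex matrix occurs, after a shift and scaling, on an invariant subspace with a well conditioned basis. For irreducible formulas the first case forces a rational relation with a Hermitian eigenvalue problem, of the kind known for augmented systems and for SOR.

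*AMS subject classification:* 65F10, 15A18, 47A56.

*Key words:* Block preconditioners, minimum residual methods, resolvent estimates, augmented systems.

## 1 Introduction.

Block preconditioning often turns a symmetric linear system into a nonsymmetric one. A basic example is

$$A_\eta^\pm=\begin{bmatrix}\eta I&B^T\\ \pm B&0\end{bmatrix},\qquad \eta>0,\tag{1.1}$$

which arises from a definite or indefinite block diagonal preconditioner for an augmented system whose leading block is inverted exactly. Fischer, Ramage, Silvester and Wathen [5] found that the eigenvalues of $A_\eta^-$ lie on a cross. They also proved that, for a suitable starting vector, GMRES for $A_\eta^-$ gives the same residual norms as MINRES for $A_\eta^+$, however badly conditioned the eigenvectors may be. Behind both facts is the identity

$$A_\eta^\pm(A_\eta^\pm-\eta I)=\pm\operatorname{diag}(B^TB,\,BB^T),\tag{1.2}$$

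which connects the iteration with the normal equations.

For which other block matrices can the eigenvectors be ignored? For a general matrix, any nonincreasing GMRES convergence curve is compatible with any nonzero eigenvalues [8]. We therefore ask when a family of preconditioned matrices $M$ satisfies

$$\|p(M)\|\le C\delta^{-s}\max\{|p(\lambda)|:\operatorname{dist}(\lambda,\operatorname{sp}M)\le\delta\}\tag{1.3}$$

for all polynomials $p$ and all $0<\delta\le1$, with $C$ and $s$ independent of the dimension. Here $\operatorname{sp}M$ is the spectrum of the individual matrix, and norms are Euclidean. The GMRES residuals obey $\|\mathbf r_k\|\le\|p(M)\|\,\|\mathbf r_0\|$ whenever $\deg p\le k$ and $p(0)=1$, so (1.3) turns an eigenvalue analysis into a convergence estimate.

Earlier results rely on the structure of particular matrices. Nonstandard inner products are known for several saddle point matrices with real eigenvalues [1, 2, 9, 12]. Exact inversion of one block permits a reduction to the Schur complement [14], and Young's relation [17] plays a similar part for SOR. Other estimates use the field of values in place of the eigenvalues (see for example [3]). We assume no such structure, and derive it from the shape of the set of eigenvalues.

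In Section 2 we define the formulas and classes of problems considered, and split a formula into irreducible factors. Section 3 constructs a Hermitian eigenvalue problem for each factor whose eigenvalues cannot move freely in the plane. The main result is in Section 4: for these formulas and classes, with $C$ allowed to depend on a bound for the data,

*estimate (1.3) holds if and only if the eigenvalues of all the problems in the class lie on one real algebraic curve.*

If they do not, the family contains a shifted and scaled copy of every matrix. In Section 5 we show that for an irreducible formula a curve can arise only through an eigenvalue relation like the one implied by (1.2).

The use of irreducible factors and of matrices of all sizes comes from noncommutative function theory [10]. The closest results that we know there concern pencils with equal singular sets [11], stable pencils [15] and isospectral polynomials [13]. The sign argument in Section 3 adapts Krein's theory of colliding eigenvalues (see [7]).

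## 2 Properties of block formulas.

We fix finitely many spaces $\mathbf R^{n_1},\dots,\mathbf R^{n_q}$, whose positive dimensions may vary, and finitely many *letters*. A letter $a$ stands for a real matrix $X_a$ between two specified spaces. It has a partner $a'$ with $X_{a'}=X_a^T$, and $a'=a$ for a symmetric block. The tuple $X=(X_a)$ is a *problem* of *size* $(n_1,\dots,n_q)$.

A *formula* describes how $M\mathbf z$ is obtained from $N$ products with the blocks:

$$\mathbf v=K\mathbf w+P\mathbf z,\qquad \mathbf w=\Delta\mathbf v,\qquad M\mathbf z=Q\mathbf w+D\mathbf z,$$

where $\Delta=\Delta(X)=\operatorname{diag}(X_{a_1},\dots,X_{a_N})$. Here $\mathbf z,\mathbf v,\mathbf w$ are lists of vectors, and $K,P,Q,D$ are fixed real matrices which form scalar combinations of vectors from the same space. Thus

$$M=M(X)=D+Q\Delta(I-K\Delta)^{-1}P.\tag{2.1}$$

Strictly triangular $K$ give all block matrices with entries polynomial in the blocks, and an approximate inverse may be counted as a block. Other $K$ allow exact inverses of expressions that are nonsingular at $X=0$.

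A *class* is a nonempty set $\Omega$ of problems with $I-K\Delta$ nonsingular, such that

(a) $\Omega$ is closed under direct sums and orthogonal changes of basis;

(b) for each $X\in\Omega$ there is $\gamma>0$ such that $\Omega$ contains every problem within distance $\gamma$ of $X\oplus\dots\oplus X$, for any number of copies;

(c) any two members of the same size are joined by a path in $\Omega$, possibly after an orthogonal change of basis.

Typical classes prescribe open intervals for the eigenvalues or singular values of the blocks. We put

$$\Lambda=\bigcup_{X\in\Omega}\operatorname{sp}M(X),\qquad \Omega_\beta=\{X\in\Omega:\ \|\Delta\|\le\beta,\ \|(I-K\Delta)^{-1}\|\le\beta\}.$$

Constants $C$ depend only on the formula, the class and $\beta$.

We also need complex problems, with $X_{a'}=X_a^*$. Let $\Omega^c$ consist of those whose real form, with blocks $\left[\begin{smallmatrix}\operatorname{Re}X_a&-\operatorname{Im}X_a\\ \operatorname{Im}X_a&\operatorname{Re}X_a\end{smallmatrix}\right]$, belongs to $\Omega$. This set contains $\Omega$, is closed under direct sums and satisfies (b). At the real form, $M$ is unitarily similar to $M(X)\oplus\overline{M(X)}$.

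The eigenvalue problem is governed by the $N\times N$ matrix

$$G(\lambda)=K+P(\lambda-D)^{-1}Q,$$

which does not depend on $X$. Block elimination gives

$$\det(\lambda-M)\det(I-K\Delta)=\det(\lambda-D)\det(I-G\Delta),\tag{2.2}$$

$$(\lambda-M)^{-1}=(\lambda-D)^{-1}+(\lambda-D)^{-1}Q\Delta(I-G\Delta)^{-1}P(\lambda-D)^{-1},\tag{2.3}$$

$$(\lambda-M)(\lambda-D)^{-1}Q\Delta=Q\Delta(I-K\Delta)^{-1}(I-G\Delta).\tag{2.4}$$

Let $E_a$ be the coordinate projector onto the positions with letter $a$. We call a matrix $G$ together with such projectors a *system*. Two systems are *equivalent* if they are simultaneously similar. A system is *irreducible* if $G$ and the $E_a$ have no nontrivial common invariant subspace over the algebraic closure of the field. Its *words* are the products

$$\omega(G)=E_{b_0}GE_{b_1}G\cdots GE_{b_k},\qquad k\ge1.$$

We use the theorems of Burnside and of Frobenius and Schur [4, §27] in the following form. The words of an irreducible system with $G\ne0$ span all matrices. For two inequivalent such systems, the pairs of corresponding words span the direct sum of the two matrix algebras. In particular, the traces of the words determine such a system up to equivalence.

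LEMMA 2.1. *There is a compact Riemann surface $\mathcal S$, on which $\lambda$ is a nonconstant meromorphic function, such that a meromorphic equivalence $T$ makes $T^{-1}GT$ block upper triangular. Each diagonal block, called a factor, is either constant or of the form $G_j\circ\varphi_j$. Here $\varphi_j$ maps $\mathcal S$ holomorphically onto a compact Riemann surface $\mathcal C_j$, and $G_j$ is an irreducible system over the function field of $\mathcal C_j$ whose traces generate that field.*

PROOF. A composition series over the algebraic closure of $\mathbf C(\lambda)$ is defined over a finite extension $\mathbf F$, which is the function field of a surface $\mathcal S$. A factor with constant traces is equivalent to its value at a generic point.

For any other factor, let $\mathbf F_j\subset\mathbf F$ be generated over $\mathbf C$ by the traces, and let $\mathcal C_j$ be its surface. Choose words forming an $\mathbf F$-basis of the matrices. The trace form is nondegenerate, so all words and all $E_a$ have coordinates in $\mathbf F_j$. The $\mathbf F_j$-span of this basis is therefore a central simple algebra. By Tsen's theorem [6, §6.2], every such algebra over the function field of a complex curve is a full matrix algebra. Hence the factor is equivalent to a system over $\mathbf F_j$. □

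Until the end of Section 3 we fix a nonconstant factor and omit the index $j$. For $\zeta\in\mathcal C$ put

$$d(\zeta,X)=\det(I-G(\zeta)\Delta(X)),\qquad R(\zeta,X)=(I-G(\zeta)\Delta(X))^{-1}G(\zeta).$$

By (2.2), $d(\cdot,X)\not\equiv0$ for $X\in\Omega^c$. The finitely many points where $G$ has a pole, or where its words fail to span all matrices, are called *exceptional*. We shall enlarge this finite set several times, always independently of $X$. A *root* is a non-exceptional zero of $d(\cdot,X)$ with $X\in\Omega^c$.

LEMMA 2.2. *Infinitely many points of $\mathcal C$ are roots.*

PROOF. Otherwise the zeros and poles of all $d(\cdot,X)$ lie in one finite set. Take $\zeta_1$ outside it. For a given size, $d(\cdot,X)/d(\zeta_1,X)$ has finitely many possible divisors, so it is one of finitely many functions $\psi$. One of the polynomial identities $d(\cdot,X)=\psi\,d(\zeta_1,X)$ must then hold for all $X$ of that size, and $X=0$ gives $\psi=1$.

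Now expand $\log d$ about $X=0$. Traces of cyclically distinct products of blocks are linearly independent for large sizes, so all traces of $G$ are constant. This is a contradiction. □

The *dual* $G^\dagger$ of a complex system is $G^*$ with each letter replaced by its partner. Thus $\omega(G^\dagger)=\omega'(G)^*$, where $\omega'$ is the reversed word in the partner letters. A system equivalent to its dual is *self-dual*.

We shall perturb a problem by coupling it weakly to others. A *probe* is a problem $Y\in\Omega^c$ together with a vector $\mathbf y_a$ in the target space of each $Y_a$. It defines a scalar matrix $\rho=\rho(\zeta;Y,\mathbf y)$ through the blocks of $R$:

$$\rho_{ik}=\mathbf y_{a_i'}^*R_{ik}(\zeta,Y)\,\mathbf y_{a_k}.$$

LEMMA 2.3. *Let $\zeta_0$ be non-exceptional. The matrices $\rho(\zeta_0)$ of the probes with $d(\zeta_0,Y)\ne0$ span all complex matrices over $\mathbf C$. If $G(\zeta_0)$ is not self-dual, they do so over $\mathbf R$.*

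PROOF. For the same probe, the dual system gives the matrix $\rho^*$. Suppose that $\operatorname{tr}(C_1\rho)+\operatorname{tr}(C_2\rho^*)=0$ for all these probes. This is a rational identity in $Y$ on nonempty open sets of arbitrarily large size. It therefore holds for independent complex matrices $Y_a$ and, by polarisation, for independent vectors on the left and right.

Expand about $Y=0$. Distinct products of blocks are linearly independent for large sizes, so

$$\operatorname{tr}(C_1\omega(G))+\operatorname{tr}(C_2\omega(G^\dagger))=0$$

for every word. If $C_2=0$, Burnside's theorem gives $C_1=0$, which proves the first assertion. A real linear functional corresponds to $C_2=C_1^*$. If $G(\zeta_0)$ is not self-dual, the Frobenius–Schur theorem again gives $C_1=0$. □

To attach a probe to $X\in\Omega^c$, choose vectors $\mathbf x_a$ and form

$$\widetilde X_a=\begin{bmatrix}X_a&\sqrt\tau\,\mathbf x_a\mathbf y_{a'}^*\\ \sqrt\tau\,\mathbf y_a\mathbf x_{a'}^*&Y_a\end{bmatrix}.$$

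This belongs to $\Omega^c$ for small $\tau\ge0$. Taking a Schur complement gives

$$d(\zeta,\widetilde X)=d(\zeta,Y)\det\bigl(I-G(\Delta(X)+\tau\Theta)\bigr),\qquad \Theta_{ik}=\rho_{ik}\,\mathbf x_{a_i}\mathbf x_{a_k'}^*.\tag{2.5}$$

Attaching several probes to $X$ replaces $\tau\Theta$ by $\sum_l\tau_l\Theta_l$. By Lemma 2.3 we can make the $\Theta_l(\zeta_0)$ span all matrices with the dimensions of $\Delta(X)$. The span is over $\mathbf C$, and also over $\mathbf R$ if $G(\zeta_0)$ is not self-dual.

LEMMA 2.4. *Let $\zeta_0$ be a root for $X$, and attach such a spanning set of probes. For almost all small positive $\tau=(\tau_l)$, the roots for $\widetilde X$ near $\zeta_0$ are simple and have nonzero differential with respect to $\tau$. If $G(\zeta_0)$ is not self-dual, this differential has real rank two.*

PROOF. Let $L(\zeta,\tau)=I-G(\Delta+\sum\tau_l\Theta_l)$, at first with complex $\tau$. The spanning property persists near $\zeta_0$, and $\mathbf u^*\mapsto\mathbf u^*G$ is injective on the left null space of $L$. The derivatives in $\tau$ therefore induce all linear maps from the kernel of $L$ to its cokernel. This means that $L$ is transversal to each manifold of matrices of fixed corank.

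By Sard's theorem, $L(\cdot,\tau)$ is also transversal for almost all $\tau$. It then avoids corank two or more, and its determinant has simple zeros. The discriminant of the zeros near $\zeta_0$ is thus a nonzero holomorphic function of $\tau$, so it is nonzero for almost all real $\tau$.

A simple root with null vectors $\mathbf u,\mathbf v$ has derivative $\mathbf u^*G\Theta_l\mathbf v/(\mathbf u^*L_\zeta\mathbf v)$ with respect to $\tau_l$. The remaining assertions follow from the spanning property. □

## 3 Hermitian structure of the factors.

We call a nonconstant factor *tame* if it is self-dual at every root. Throughout this section the factor is tame.

LEMMA 3.1. *The surface $\mathcal C$ has an antiholomorphic involution $\zeta\mapsto\bar\zeta$ whose fixed set $\Gamma$ contains all but finitely many roots. There is a meromorphic matrix $J$ with $\det J\not\equiv0$ such that*

$$JE_a=E_{a'}J,\qquad J(\zeta)G(\zeta)=G(\bar\zeta)^*J(\zeta),\qquad J(\bar\zeta)^*=J(\zeta).\tag{3.1}$$

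PROOF. Choose a finite set of words, closed under $\omega\mapsto\omega'$, whose traces generate the function field. These traces map $\mathcal C$ birationally onto an irreducible affine curve. At a root we have $\operatorname{tr}\omega=\overline{\operatorname{tr}\omega'}$. By Lemma 2.2, the involution $(c_\omega)\mapsto(\overline{c_{\omega'}})$ fixes infinitely many points of the curve. It therefore preserves the curve and lifts to $\mathcal C$, where it fixes all but finitely many roots.

For any word, the traces for $G(\zeta)$ and $G(\bar\zeta)^\dagger$ are meromorphic and agree at infinitely many points. The two systems are thus equivalent, which gives the first two equations in (3.1). These equations are also satisfied by $J^\sharp(\zeta)=J(\bar\zeta)^*$. One of $J+J^\sharp$ and $i(J-J^\sharp)$ is nonzero, hence invertible by Schur's lemma, and it satisfies all three. □

The set $\Gamma$ is a finite union of smooth closed curves. For a meromorphic function put $f^\sharp(\zeta)=\overline{f(\bar\zeta)}$, and fix a nonconstant $t=t^\sharp$. We enlarge the exceptional set so that all roots lie on $\Gamma$ and so that, at non-exceptional points, $t$ is a local coordinate and $J$ is finite and nonsingular. Since $J\Delta=\Delta^*J$, the matrix

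$$F(\zeta,X)=\begin{bmatrix}JG&-J\\-J&J\Delta\end{bmatrix}\tag{3.2}$$

satisfies $F(\bar\zeta,X)=F(\zeta,X)^*$. Its determinant is $d$ times a function with no non-exceptional zeros or poles, and

$$F^{-1}=-\begin{bmatrix}\Delta+\Delta R\Delta&I+\Delta R\\ I+R\Delta&R\end{bmatrix}\begin{bmatrix}J^{-1}&0\\0&J^{-1}\end{bmatrix},\qquad I+R\Delta=(I-G\Delta)^{-1}.\tag{3.3}$$

LEMMA 3.2. *The matrix $J$ and the exceptional set can be chosen so that, for every $X\in\Omega$ and each of its roots, $dF/dt$ is positive definite on the null space of $F$.*

PROOF. At a root, let $m$ be the order of the zero of $d$. Let $j$ be the increase in the number of positive eigenvalues of $F$ as $t$ increases through the root. By Rellich's theorem the eigenvalues of $F$ can be taken analytic in real $t$. Hence $m_\pm=(m\pm j)/2$ are nonnegative integers. If $m_-=0$, every vanishing eigenvalue has a simple zero with positive slope, which is the required definiteness.

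We count the root $m_+$ times as positive and $m_-$ times as negative. Since roots cannot leave $\Gamma$, small perturbations of $X$ preserve the totals of both $m$ and $j$ on a short arc about the root. The roots of each sign therefore move continuously. Let $\Gamma_\pm$ be the set of roots with $m_\pm>0$ for some $X\in\Omega$. We proceed in three steps.

(i) *The sets $\Gamma_\pm$ have finitely many components.* Choose finitely many reference problems in $\Omega$ whose sizes generate the same additive group as all the sizes in $\Omega$. After adding reference problems as direct summands, any $X\in\Omega$ has the size of a direct sum of reference problems. By (c) it can then be joined to that sum.

Let $\Gamma_0$ be a component of $\Gamma_+$ with no exceptional point in its closure. By continuity, the number of positive roots in $\Gamma_0$ is constant along a path. Hence $\Gamma_0$ contains a root of a reference problem. Only finitely many components can do so, and only finitely many can end at an exceptional point. The same argument applies to $\Gamma_-$.

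(ii) *The intersection $\Gamma_+\cap\Gamma_-$ is finite.* Let $O_\pm$ consist of the simple roots of the given sign, for problems in $\Omega^c$, that have nonzero differential with respect to the problem. These sets are open in $\Gamma$, and their closures contain $\Gamma_\pm$ by Lemma 2.4. If $\Gamma_+\cap\Gamma_-$ were infinite, it would contain an arc by (i). There would then be a point $\zeta_0\in O_+\cap O_-$.

Take corresponding problems $X^\pm$ and null vectors $(\mathbf w^\pm,\mathbf v^\pm)$ of $F$. Let $X^+(\alpha)$ be a line through $X^+$ along which its root has nonzero speed. Attach to $X^+(\alpha)\oplus X^-$ a probe with $d(\zeta_0,Y)\neq0$ and

$$(\mathbf v^-)^*J\Theta(\zeta_0)\mathbf v^+\ne0.$$

Eliminating the probe from $F$ replaces $J\Delta$ by $J(\Delta+\tau\Theta)$. A further Schur complement, onto the two null vectors, leaves a Hermitian matrix

$$\begin{bmatrix}f_+&\tau\bar g\\ \tau g&f_-\end{bmatrix}$$

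which is smooth in the real variables $(t,\alpha,\tau)$. In a fixed neighbourhood of the base point we have $g\ne0$ and $\partial_tf_+>0>\partial_tf_-$.

By the implicit function theorem, for each small $\tau>0$ there is a small $\alpha$ for which $f_+$ and $f_-$ vanish at the same $t$. Then $f_+f_--\tau^2|g|^2<0$ for all nearby real $t$, so there is no root on $\Gamma$ near $\zeta_0$. But Rouché's theorem gives two roots near $\zeta_0$, and they must lie on $\Gamma$. This is a contradiction.

(iii) *Adjustment of signs.* Suppose that $\Gamma$ is divided into finitely many arcs, each with a prescribed sign. Witt's theorem [16] states that some meromorphic $f=f^\sharp$ has these signs at all but finitely many points. By (i) and (ii) we may take $f>0$ on $\Gamma_+$ and $f<0$ on $\Gamma_-$, with finitely many exceptions. Replace $J$ by $fJ$ and enlarge the exceptional set. Then $m_-=0$ at every remaining root. □

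We next control the exceptional points, where Jordan blocks may occur.

LEMMA 3.3. *The orders of the poles of $F(\cdot,X)^{-1}$ at the exceptional points are bounded independently of $X\in\Omega$.*

PROOF. By Lemma 2.3 we can fix probes whose matrices $\rho$ form a basis over the function field. Attaching one of them to $X$, we obtain from (2.5)

$$\frac{d(\zeta,\widetilde X)}{d(\zeta,X)\,d(\zeta,Y)}=1-\tau\operatorname{tr}\bigl(\rho(\zeta;Y,\mathbf y)\,\rho(\zeta;X,\mathbf x)\bigr)+O(\tau^2).\tag{3.4}$$

Let $u$ be a local coordinate vanishing at an exceptional point, chosen real on $\Gamma$ if the point lies there. By Weierstrass preparation, a suitable power of $u$ times $d(\zeta,\widetilde X)$ is a nonvanishing holomorphic function of $(u,\tau)$ times

$$u^m+c_1(\tau)u^{m-1}+\dots+c_m(\tau),\qquad c_i(0)=0.$$

For small $\tau\ge0$ the zeros of this polynomial are real. The sum of their squares is $c_1^2-2c_2=O(\tau)$. Hence $c_i=O(\tau^{i/2})$, and $c_i'(0)=0$ for $i\ge3$.

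It follows that the trace in (3.4) has a pole of order at most two. Since the basis is fixed, the poles of $\rho(\zeta;X,\mathbf x)$ have bounded order. As $\mathbf x$ is arbitrary, the same holds for $R$, and by (3.3) for $F^{-1}$. □

By Lemma 3.2, $F^{-1}$ has a simple pole at each root $\zeta_i$. If the columns of $U$ form a basis of the null space, the residue of $F^{-1}dt$ there is

$$Z_i=U\bigl(U^*(dF/dt)U\bigr)^{-1}U^*,$$

which is positive semidefinite. The next lemma is the source of our independence of the dimension.

LEMMA 3.4. *There is a meromorphic function $h\not\equiv0$ such that, once its zeros and poles are made exceptional,*

$$\Bigl\|\sum_ic_iZ_i\Bigr\|\le C\max_i\frac{|c_i|}{|h(\zeta_i)|^2}$$

*for all $\beta$, all $X\in\Omega_\beta$ and all complex numbers $c_i$.*

PROOF. Let $\zeta_\infty$ be the image under $\varphi$ of a pole of $\lambda$, and make $\zeta_\infty$ and $\bar\zeta_\infty$ exceptional. By the Riemann–Roch theorem there is an $h\not\equiv0$, holomorphic away from $\zeta_\infty$, with zeros of any prescribed minimum order at the other exceptional points. By Lemma 3.3, one choice of $h$ ensures for every $X$ that $hh^\sharp F^{-1}dt$ has poles only at the roots and at $\zeta_\infty,\bar\zeta_\infty$.

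For the whole formula, $\|(I-G(\lambda)\Delta)^{-1}\|\le2\beta$ once $|\lambda|$ exceeds a bound depending on $\beta$. By Lemma 2.1 and (3.3), there is thus a small circle about $\zeta_\infty$, depending only on $\beta$, which encloses no root and on which $\|F^{-1}\|\le C$. By symmetry the same holds about $\bar\zeta_\infty$. The residue theorem now gives

$$\Bigl\|\sum_i|h(\zeta_i)|^2Z_i\Bigr\|\le C.$$

Since the $Z_i$ are positive semidefinite, the assertion follows from the Cauchy–Schwarz inequality. □

## 4 Convergence of minimum residual methods.

We now return to the whole formula and prove the main result.

THEOREM 4.1. *For a formula* (2.1) *and a class satisfying* (a)–(c)*, exactly one of the following holds.*

(i) *The set $\Lambda$ lies on a real algebraic curve. There is an integer $s$ such that, for every $\beta$ and every $X\in\Omega_\beta$,*

$$\|(\mu-M)^{-1}\|\le C\operatorname{dist}(\mu,\operatorname{sp}M)^{-s}\quad\text{if}\quad0<\operatorname{dist}(\mu,\operatorname{sp}M)\le1.\tag{4.1}$$

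(ii) *The set $\Lambda$ contains a disc. There are $\lambda_0\in\mathbf C$ and $\varepsilon,\beta>0$ with the following property. For every $k$ and every complex $k\times k$ matrix $W$ with $\|W\|\le1$, some $X\in\Omega_\beta$ of size proportional to $k$ satisfies*

$$M(X)V=V(\lambda_0I+\varepsilon W),\tag{4.2}$$

*where $V$ has $k$ independent columns and condition number at most two.*

PROOF. The two cases exclude each other.

*Suppose first that every nonconstant factor is tame.* For each such factor, $\lambda$ and $t\circ\varphi$ satisfy an irreducible polynomial equation $\Phi(\lambda,t)=0$ involving both variables. By (2.2), all but finitely many points of $\Lambda$ solve one of these equations with $t$ real. These solutions form a semialgebraic set of dimension one, so $\Lambda$ lies on a real algebraic curve.

To prove (4.1), choose a generator $\theta$ of the function field of $\mathcal S$ over $\mathbf C(\lambda)$ that is finite wherever $\lambda$ is finite. Let $\mathcal E\subset\mathbf C$ be a finite set containing $\operatorname{sp}D$, the zeros of the discriminant of $\theta$, and the finite values of $\lambda$ at

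- the preimages of the exceptional points of all factors;
- the poles of $T$ and $T^{-1}$;
- the branch points of $\lambda$ and of the $\varphi_j$.

Let $q$ be a polynomial whose zeros are the points of $\mathcal E$, each of sufficiently high order. Take $\kappa=\kappa(\beta)$ so large that $\mathcal E$ and $\operatorname{sp}M$ lie in $|\lambda|\le\kappa-3$, and that $\|(I-G\Delta)^{-1}\|\le2\beta$ on $|\lambda|=\kappa$.

Let $|\mu|\le\kappa-1$ with $\mu\notin\mathcal E\cup\operatorname{sp}M$. Denote the points of $\mathcal S$ over $\mu$ by $\xi_0,\xi_1,\dots$, and put $g=\prod_{l\ge1}(\theta-\theta(\xi_l))$. For a nonconstant factor, integrate

$$q(\lambda)\,g\,(F^{-1}\circ\varphi)\,\frac{d\lambda}{\lambda-\mu}$$

over the boundary of $\{|\lambda|\le\kappa\}\subset\mathcal S$. The integral has norm at most $C$.

By Lemma 3.3, $q$ removes all poles over $\mathcal E$, and $g$ removes those at $\xi_1,\xi_2,\dots$. At a remaining point over a root $\zeta_i$, the value of $\lambda$ is an eigenvalue of $M$. The residue there is $cZ_i$, where

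$$|c|=\Bigl|\frac{q\,g}{\lambda-\mu}\,\frac{d\lambda}{dt}\Bigr|\le\frac{C\,|h(\zeta_i)|^2}{\operatorname{dist}(\mu,\operatorname{sp}M)}.$$

Each root occurs at most $\deg\varphi$ times. The only other pole is $\xi_0$, so Lemma 3.4 gives

$$|q(\mu)g(\xi_0)|\;\|F(\varphi(\xi_0),X)^{-1}\|\le C/\operatorname{dist}(\mu,\operatorname{sp}M).$$

Put $\delta=\min\{1,\operatorname{dist}(\mu,\mathcal E\cup\operatorname{sp}M)\}$. The number $g(\xi_0)$ is the value at $\xi_0$ of a fixed function, namely the derivative of the minimal polynomial of $\theta$ evaluated at $\theta$. Hence $|q(\mu)g(\xi_0)|$ is bounded below by a constant times a fixed power of $\delta$. By (3.3), the corresponding diagonal block of $T^{-1}(I-G\Delta)T$ has an inverse of norm at most $C\delta^{-\ell}$, with $\ell$ independent of $\beta$. For a constant factor the inverse has norm at most $C$, as we see by evaluating at $|\lambda|=\kappa$.

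Back substitution and (2.3) now give $\|(\mu-M)^{-1}\|\le C\delta^{-s}$.

It remains to remove $\mathcal E$ from the definition of $\delta$. Let $\delta_0=\operatorname{dist}(\mu,\operatorname{sp}M)\in(0,1]$. Some circle about $\mu$ of radius at most $\delta_0/2$ stays at distance at least $\delta_0/(4|\mathcal E|+4)$ from $\mathcal E$. The resolvent is holomorphic inside this circle, so the maximum principle yields (4.1).

*Suppose now that some nonconstant factor is not tame,* and take the first such factor. By Lemma 2.4 it has, for some $X\in\Omega^c$, a simple root whose differential has real rank two. This root covers an open set as $X$ varies. The zeros of the preceding factors are confined to finitely many curves and points, by Lemma 3.1.

After a small change of $X$, the root therefore lies under a point $\xi_0\in\mathcal S$ at which the preceding diagonal blocks of $T^{-1}(I-G\Delta)T$ are nonsingular. We may also assume that $\lambda$ and $\varphi_j$ are unbranched at $\xi_0$, that $T^{\pm1}$ are finite there, and that $\lambda_0=\lambda(\xi_0)\in\mathbf C\setminus\operatorname{sp}D$.

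Let $L(\lambda,X)$ be the leading part of $T^{-1}(I-G\Delta)T$, up to and including this factor. If $T_1$ denotes the corresponding columns of $T$, then $(I-G\Delta)T_1=T_1L$. The determinant of $L$ has a simple zero at $\lambda_0$, with left and right null vectors $\mathbf u,\mathbf v$. Choose directions $X^1,X^2$ in which this zero has derivatives $1$ and $i$. For Hermitian $k\times k$ matrices $H_1,H_2$ put

$$X_H=X\otimes I+X^1\otimes H_1+X^2\otimes H_2.$$

For a holomorphic matrix $A(\lambda)=\sum A_m(\lambda-\lambda_0)^m$, write $A\star U=\sum A_mU(\varepsilon W)^m$. Then $(AB)\star U=A\star(B\star U)$. We solve

$$L(\cdot,X_H)\star(\mathbf v\otimes I+U)=0,\qquad(\mathbf v^*\otimes I)U=0\tag{4.3}$$

for $U,H_1,H_2$. At $\varepsilon=0$ there is the zero solution, and the linearisation of the first equation is

$$(L(\lambda_0,X)\otimes I)U+(\partial_{X^1}L)\mathbf v\otimes H_1+(\partial_{X^2}L)\mathbf v\otimes H_2.$$

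Multiplication by $\mathbf u^*\otimes I$ turns this into $-(\mathbf u^*L_\lambda\mathbf v)(H_1+iH_2)$. Every complex matrix has a unique representation $H_1+iH_2$. Thus a right-hand side determines $H_1$ and $H_2$, after which the pseudoinverse of $L(\lambda_0,X)$ determines $U$.

The inverse of the linearisation is therefore bounded independently of $k$. So are the first and second derivatives of (4.3) in a fixed ball. The contraction mapping theorem gives a solution of norm $O(\varepsilon)$ for all small $\varepsilon$, uniformly in $k$ and $W$. By (b), the real form of $X_H$ lies in a fixed $\Omega_\beta$.

Finally, set

$$V=\bigl((\lambda-D)^{-1}Q\Delta(X_H)T_1\bigr)\star(\mathbf v\otimes I+U).$$

From (2.4) and (4.3) we get $(\lambda-M(X_H))\star V=0$, which is (4.2) for $X_H$. Moreover $V=\mathbf z\otimes I+O(\varepsilon)$, where $P\mathbf z=(I-K\Delta(X))T_1(\xi_0)\mathbf v\ne0$. So $V$ has condition number at most two for small $\varepsilon$. Passing to the real form proves (4.2) in $\Omega_\beta$, and $k=1$ shows that $\Lambda$ contains a disc. □

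COROLLARY 4.2. *Under the assumptions of Theorem 4.1, the following are equivalent:*

(i) *$\Lambda$ has no interior point;*

(ii) *$\Lambda$ lies on a real algebraic curve;*

(iii) *the Jordan blocks of the matrices $M(X)$, $X\in\Omega$, have bounded order;*

(iv) *there is an $s$ such that* (1.3) *holds on each $\Omega_\beta$, with a constant depending on $\beta$.*

PROOF. In the first case of the theorem, (4.1) shows that no Jordan block has order greater than $s$. To obtain (iv), take a square grid of mesh $\delta/4$ and select the squares that come within $\delta/2$ of $\operatorname{sp}M$. The boundary of their union has length at most $C/\delta$, and its points are at distance between $\delta/2$ and $\delta$ from the spectrum. Cauchy's formula gives (1.3) with exponent $s+1$.

In the second case (i) and (ii) fail. Taking for $W$ a nilpotent Jordan block of order $k$ shows that (iii) fails. For this problem let $p(\lambda)=\prod(\lambda-\mu)^{k-1}$, where $\mu$ runs over the distinct eigenvalues. Then $p(M)V\ne0$. If $k>s+1$, however, the right-hand side of (1.3) tends to zero with $\delta$. Hence (iv) fails. □

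The two cases have very different consequences for GMRES. In the first, suppose that the eigenvalues of a particular problem lie in a compact set $\mathcal K$ whose components have diameter at least $\gamma\in(0,1]$. By the Bernstein–Walsh inequality, enlarging $\mathcal K$ by $\delta=\gamma/k^2$ increases the maximum of a polynomial of degree $k$ by at most an absolute factor. Hence

$$\frac{\|\mathbf r_k\|}{\|\mathbf r_0\|}\le C\Bigl(\frac{k^2}{\gamma}\Bigr)^{s}\min_{\deg p\le k,\ p(0)=1}\ \max_{\lambda\in\mathcal K}|p(\lambda)|.$$

Up to a power of $k$, this is the classical estimate for a normal matrix. In the second case, the relative residuals for $M$ with initial residual $V\mathbf b$ agree, within a factor of two at every step, with those for $\lambda_0I+\varepsilon W$ with initial residual $\mathbf b$. The contraction $W$ is arbitrary.

Curves of any degree can occur in the first case. Let $\chi(u,v)$ be a real polynomial that is monic in $v$, and let $C_\chi(u)$ be its companion matrix. For a symmetric block $A$, the formula

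$$\begin{bmatrix}I\otimes A&-C_\chi(A)\\ C_\chi(A)&I\otimes A\end{bmatrix}$$

has eigenvalues $u\pm iv$ with $u\in\operatorname{sp}A$ and $\chi(u,v)=0$. On the class of all symmetric $A$, the set $\Lambda$ has no interior and contains the real curve $\chi=0$.

## 5 Relation to a reduced problem.

More can be said when there is only one factor. We call a formula *irreducible* if $G(\lambda)$ is an irreducible system with at least one nonconstant trace. When no letter occurs twice in $\Delta$, irreducibility of the system means that the directed graph of $G$ is strongly connected, and the traces are products of entries along closed walks.

By Lüroth's theorem, the field generated by the traces is $\mathbf C(r)$ for a single rational function $r(\lambda)$. We normalise it so that $r(\infty)=\infty$. This function is found from the formula alone.

THEOREM 5.1. *Suppose that the formula is irreducible and that $\Lambda$ has no interior point. Then there are a line or circle $\Gamma$, a finite set $\mathcal E$ and a nonzero polynomial $\pi$, all independent of $X\in\Omega$, with the following properties.*

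(i) *The eigenvalues of $M(X)$ outside $\mathcal E$ are semisimple. They are exactly the solutions of*

$$r(\lambda)=\zeta,\qquad\zeta\in\mathcal T(X),\tag{5.1}$$

*where $\mathcal T(X)\subset\Gamma$ is the set of non-exceptional points at which the Hermitian matrix* (3.2) *is singular.*

(ii) *For $X\in\Omega_\beta$ and every polynomial $p$,*

$$\|\pi(M)p(M)\|\le C\max_{\lambda\in\operatorname{sp}M\setminus\mathcal E}|p(\lambda)|.\tag{5.2}$$

PROOF. In Lemma 2.1 we may take both surfaces to be the Riemann sphere, with $\varphi=r$. The single factor is tame, by the proof of Theorem 4.1. An antiholomorphic involution of the sphere with fixed points is reflection in a line or circle $\Gamma$.

Add to the exceptional set the point $\infty$ and the image under $r$ of the set $\mathcal E$ used in that proof. Then redefine $\mathcal E$ as the set of all finite preimages of exceptional points. Relation (5.1) follows from (2.2).

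By (2.3) and (3.3),

$$(\lambda-M)^{-1}=(\lambda-D)^{-1}+A_1(\lambda)F(r(\lambda),X)^{-1}A_2(\lambda).$$

The matrices $A_1,A_2$ are rational, with fixed denominators whose zeros lie in $\mathcal E$. Their numerators have bounded degree and coefficients of norm at most $C$. Outside $\mathcal E$ the poles of the resolvent are thus simple, which proves semisimplicity.

Choose $\pi$ with zeros of sufficiently high order on $\mathcal E$. By Lemma 3.3 and Cauchy's formula,

$$\pi(M)p(M)=\sum_i\ \sum_{r(\lambda)=\zeta_i}\pi(\lambda)p(\lambda)\frac{d\lambda}{dt}\,A_1(\lambda)Z_iA_2(\lambda).$$

Expand the two numerators in powers of $\lambda$. This gives a bounded number of terms, each a sum $\sum c_iZ_i$ between two matrices of norm at most $C$. By the choice of $\pi$, we have $|c_i|\le C|h(\zeta_i)|^2\max|p|$, with the maximum as in (5.2). Lemma 3.4 completes the proof. □

We can now compare the original and reduced problems. Let $\nu$ be the order of the pole of $r$ at infinity, assume that $r(0)$ is finite, and put

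$$\psi_k=\min_{\deg p\le k,\ p(0)=1}\|p(M)\|,\qquad e_k=\min_{\deg g\le k,\ g(r(0))=1}\ \max_{\zeta\in\mathcal T(X)}|g(\zeta)|.$$

Thus $\psi_k$ is the ideal GMRES bound for $M$. The number $e_k$ is the same bound for a normal matrix with eigenvalues $\zeta-r(0)$, which lie on a line or circle.

COROLLARY 5.2. *Under the assumptions of Theorem 5.1, with $r(0)$ finite, there is an integer $k_0$ such that*

$$e_{k+k_0}\le C\,\psi_{\nu k}$$

*for all $k$ and all $X\in\Omega_\beta$. If in addition $r$ is a polynomial and $\|M^{-1}\|\le\beta$, then*

$$\psi_{\nu k+k_0}\le C\,e_k.$$

PROOF. Let $0$ be a solution of $r(\lambda)=r(0)$ of multiplicity $m$. Fix a polynomial $\chi$ with $\chi(0)=1/m$ that vanishes at the other solutions. Given $p$ with $p(0)=1$, define

$$g(\zeta)=\sum_{r(\lambda)=\zeta}\chi(\lambda)p(\lambda),$$

counting multiplicities. This rational function has no finite pole. Its growth shows that it is a polynomial of degree at most $(\deg p+\deg\chi)/\nu$. Also $g(r(0))=1$, and (5.1) gives $|g|\le C\|p(M)\|$ on $\mathcal T(X)$. This proves the first inequality.

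For the second, write $\pi(\lambda)=c\lambda^j\pi_0(\lambda)$ with $\pi_0(0)=1$. Let $g$ attain $e_k$ and take $p=\pi_0\cdot(g\circ r)$. Then $p(0)=1$, and (5.2) gives $\|p(M)\|\le C\|M^{-1}\|^je_k$. □

When $r$ is a polynomial, the two bounds therefore agree up to constants and a fixed delay, with $\nu$ steps for $M$ corresponding to one step for the reduced problem. We end with three examples.

For the matrices (1.1), with letters $B$ and $B^T$,

$$G(\lambda)=\begin{bmatrix}0&1/(\lambda-\eta)\\ \pm1/\lambda&0\end{bmatrix}.$$

Hence $r(\lambda)=\lambda(\lambda-\eta)$ and $\nu=2$, and the reduced eigenvalues are those of $\pm BB^T$. We recover the cross and the factor of two found in [5].

For the SOR iteration matrix of $\left[\begin{smallmatrix}I&-B^T\\-B&I\end{smallmatrix}\right]$ with relaxation parameter $\omega$, the only cycle of $G$ has product $\omega^2\lambda/(\lambda+\omega-1)^2$. Here (5.1) is Young's relation [17]. Theorem 5.1 provides a converse to both examples, since an irreducible formula cannot keep its eigenvalues on a curve without such a relation.

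Finally, suppose that the leading block in (1.1) is preconditioned inexactly, so that $\eta I$ becomes a variable symmetric block $A$. With letters $A,B,B^T$ we have

$$M=\begin{bmatrix}A&B^T\\-B&0\end{bmatrix},\qquad G(\lambda)=\frac1\lambda\begin{bmatrix}1&0&1\\1&0&1\\0&-1&0\end{bmatrix}.$$

This system is irreducible for all finite $\lambda\ne0$. Since $\operatorname{tr}(E_AGE_A)=1/\lambda$, it can be self-dual only for real $\lambda$. A single nonreal eigenvalue of a single problem therefore places the whole class in case (ii) of Theorem 4.1. On a class with an inexact leading block, (1.3) holds for this indefinite preconditioner precisely when all eigenvalues are real.

## 6 Summary.

For a formula (2.1) on a class satisfying (a)–(c), the shape of the set of eigenvalues decides whether the dimension-independent estimate (1.3) is available. If the set has no interior, it lies on an algebraic curve, each nonconstant factor is equivalent to a Hermitian eigenvalue problem, and the estimate holds. Otherwise the family contains a shifted and scaled copy of every matrix, and the estimate fails. For irreducible formulas in the first case, the reduction to the normal equations has a counterpart in the rational relation (5.1). We have not given numerical values for the constants, and exact inverses of expressions that are singular at $X=0$ are outside the scope of (2.1).
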